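# Envy-Free Classification Without Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Envy-free classification asks that almost nobody prefer another person's distribution over outcomes to their own. Its learning guarantees assume that the full utility function of every sampled individual is known. We determine how much must actually be observed about each person, with no assumption on how preferences depend on features. Suppose that each individual is shown $t$ outcomes and responds with noisy clicks. We prove that a classifier with nearly optimal loss, under which at most an $\alpha$ fraction of pairs have envy above $\beta$, can always be learned if and only if
$$\alpha\ \ge\ \frac{2}{1+T_t(1+2\beta)},$$
where $T_t$ is the Chebyshev polynomial. We also determine the trade-off between observations per person and number of people, and show that passive logs are far weaker than experiments. When individuals can compare lotteries, two questions each are enough and one is not. All of our positive results come from one algorithm, which is efficient given a standard classification oracle.

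## 1 Introduction

A promise of fairness to individuals has to rest on information about individuals. For Dwork et al. [9], that information is a similarity metric. Balcan, Dick, Noothigattu and Procaccia [2] proposed *envy-freeness* as an alternative, largely because its input seems easier to obtain. It needs only utilities, and in advertising these can be identified with click-through rates. They proved that envy-freeness on a small sample generalizes to the population, for mixtures of classifiers of low Natarajan dimension.

Their sample, however, comes with every member's exact utility for every outcome. A platform with thousands of advertisements sees only a handful of responses from each user. It could fill in the rest with a click model, but such a model averages over people with similar features, so the individual guarantee becomes a group guarantee. It could instead measure each sampled user, but estimating $k$ utilities to accuracy $\beta$ takes on the order of $k/\beta^2$ impressions per person.

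This raises a basic question: *how much must a learner observe about each person in order to make almost everyone free of envy?*

The answer is very little. The learner does not need anyone's utility function, and does not even need to find out whether any particular person is envious. Suppose that we want at most 5% of pairs to have envy above 0.05. Given enough people, ten impressions per person suffice, whatever the number of advertisements. Nine do not, however many people are available. Detecting envy of this size in a single person takes hundreds.

### 1.1 Our Results

Our benchmark is the best envy-free mixture, with any number of components, of classifiers from a family of bounded Natarajan dimension. Preferences are arbitrary.

In Section 3 we study clicks. Our main result is the exact threshold stated in the abstract. For small $\alpha$ it amounts to $\Theta(\Lambda)$ impressions per person, where
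$$\Lambda=\ln(1/\alpha)/\sqrt\beta .$$
We then show what short observations cost. Once $t$ exceeds a constant multiple of $\Lambda$, the number of people needed is $\exp\bigl(\Theta((\Lambda^4/t)^{1/3})\bigr)$, up to polynomial factors. Our learners run experiments in rounds. Without such interaction, $k^{\Omega(\Lambda)}$ people are needed, even with $k^{0.99}$ impressions each.

In Section 4 we study comparisons between lotteries. Two comparisons per person suffice for all $\alpha,\beta>0$, with polynomially many people. With one comparison, every $\alpha>1/2$ is attainable and no $\alpha<1/2$ is.

In Section 5 we give the algorithm behind the positive results. Unlike the heuristic in [2], it provably reaches the optimum, given an oracle for classification without fairness constraints.

### 1.2 Related Work

Zafar et al. [20] and Hossain et al. [11] study envy between groups, which is an average. Do et al. [8] handle unknown individual utilities. They audit a fixed recommender by experimenting on each audited user until that user's envy is resolved. We learn the classifier, in a regime where nobody's envy can be resolved.

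The closest work on comparisons is by Ge et al. [10]. They show that one comparison per voter identifies the mean of a population of linear utilities, that two identify the whole distribution, and that antipodally symmetric populations defeat one. We use that symmetry, as well as their random-direction query, which comes from one-bit compressed sensing [15]. Their finite-sample bounds concern moments, whereas we must enforce a tail constraint over a family of classifiers. Choo, Goldberg and Teh [6, 17] seek lotteries acceptable to many agents, by learning the entire constraint of selected agents.

It is known that $t$ coin flips per person reveal $t$ moments of a population [18], and that effects can be detected without being located [4]. For one fixed pair of lotteries, our threshold is an instance of the classical Chebyshev–Markov moment problem [13]. What is new is that optimizing over a whole family of classifiers costs *no additional impression* and only polynomially many more people. The proof of the trade-off uses moment matching and a pilot estimate in the manner of Cai and Low [5]. Dagan and Feldman [7] use moment matching to prove that interaction is necessary for learning halfspaces under communication constraints.

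Our algorithm averages violated constraints, as the noise-tolerant perceptron does [3]. It also draws on the cutting-plane analysis of [19], the Frank–Wolfe method [12], and the oracle model of [1].

## 2 The Model

There are $k\ge2$ outcomes. An individual is a pair $(x,u)$ drawn from an unknown distribution $P$, where $x\in\mathcal X$ is a visible feature vector and $u\in[0,1]^k$ is a hidden utility vector. In [2], $u$ is a function of $x$. Our upper bounds do not need this restriction, and our lower bounds hold even under it (see Appendix B).

### 2.1 Envy-Freeness

A *lottery* is a probability vector in $\mathbb R^k$, and a classifier $h$ maps features to lotteries. For independent individuals $(x,u)$ and $(x',u')$, the envy of the first is
$$Z_h=u\cdot\bigl(h(x')-h(x)\bigr).$$

**Definition 1** ([2]). A classifier $h$ is *$(\alpha,\beta)$-EF* if $\Pr(Z_h>\beta)\le\alpha$. We call it *EF* if it is $(0,0)$-EF.

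### 2.2 Queries and Learning

A *problem* consists of a known loss $\ell:\mathcal X\to[0,1]^k$, an accuracy $\varepsilon\in(0,1)$, and a family $\mathcal G$ of deterministic classifiers with Natarajan dimension at most $d\ge1$. We assume that $\mathcal G$ contains a known constant classifier, so that an EF solution exists. Let $\mathcal H$ be the set of all finite mixtures of members of $\mathcal G$, and write
$$\ell_h(x)=\ell(x)\cdot h(x),\qquad L(h)=\mathbb E\,\ell_h(x),\qquad \mathrm{OPT}=\inf\{L(h):h\in\mathcal H\text{ is EF}\}.$$

A learner draws $n$ individuals and sees their features. It then makes at most $t$ queries to each, adaptively and in any order. We consider two kinds of queries.

- An *impression* shows an outcome $y$. The individual clicks with probability $u_y$, independently each time.
- A *comparison* shows lotteries $p$ and $q$. The individual reports $\operatorname{sign}(u\cdot(q-p))\in\{-1,0,1\}$.

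For every $P$, the learner must output an $(\alpha,\beta)$-EF classifier with loss at most $\mathrm{OPT}+\varepsilon$. Our learners do so with probability $1-\delta$ and output a member of $\mathcal H$. We suppress factors polynomial in $\log(1/\delta)$. Our lower bounds allow success probability $2/3$, arbitrary outputs and unlimited computation.

An *oracle* for $\mathcal G$ takes points $x_i$ and cost vectors $c_i\in\mathbb R^k$ and returns $g\in\mathcal G$ minimizing $\sum_i c_i\cdot g(x_i)$. A learner is *efficient* if it uses $\mathrm{poly}(n,k,t)$ arithmetic operations and oracle calls.

Even a perfect click model does not solve this problem.

**Example 1.** There are two advertisements and two equally large groups, and the loss favors showing advertisement $j$ to group $j$. In one population, everyone clicks on everything with probability $1/2$. In another, half of each group clicks always and only on the first advertisement, and half always and only on the second. The loss-minimizing classifier is EF in the first population. In the second, a quarter of all pairs have envy $1$. Yet every group's click-through rates are $1/2$ in both, and one impression per person cannot tell the populations apart.

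## 3 Clicks

A second impression resolves Example 1, but subtler populations withstand many more. Define
$$\alpha^*(t,\beta)=\frac{2}{1+T_t(1+2\beta)}=\frac1{\cosh^2\!\bigl(t\operatorname{arcsinh}\sqrt\beta\bigr)} .$$
For instance, $\alpha^*(1,\beta)=1/(1+\beta)$ and $\alpha^*(2,\beta)=1/(1+2\beta)^2$.

**Theorem 1.** *Let $t\ge1$ and $\alpha,\beta\in(0,1)$, and allow $t$ impressions per individual.*

*(a) If $\alpha\ge\alpha^*(t,\beta)$, every problem has an efficient learner with $n=\mathrm{poly}(d,k,2^t,1/\varepsilon,1/(1-\alpha))$.*

*(b) If $\alpha<\alpha^*(t,\beta)$, some problem with $d=1$ has no learner, for any $n$.*

The proofs for this section are in Appendix B. The key to (a) is that the extremal polynomial for *detecting* envy $z$ factors as $z\Psi_t(z)$, where $\Psi_t$ is nonnegative and has degree $t-1$. We spend $t-1$ impressions to give each person an expected weight of $\Psi_t(z)$, and the last impression on a random outcome. Averaging over people produces a linear inequality. Because the weights are nonnegative, every EF classifier satisfies it, while a classifier with too much envy violates its own inequality.

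The sample size in Theorem 1 is exponential in $t$. Near the threshold this is unavoidable, and the next result shows how fast the cost falls beyond it.

**Theorem 2.** *Let $\alpha\le1/32$, $\beta\le1/2$ and $S=(\Lambda^4/t)^{1/3}$, and allow $t$ impressions per individual. There is an absolute constant $C$ such that:*

*(a) If $t\ge C\Lambda$, every problem has an efficient learner with $n=e^{CS}\,\mathrm{poly}(d,k,1/\alpha,1/\beta,1/\varepsilon)$.*

*(b) For every $t$, on some problem with $k=2$, $d=1$ and $\varepsilon=1/16$, every learner needs $n\ge 2^{S/24}/30$.*

Thus, once $n$ exceeds a fixed polynomial in the parameters, the right number of impressions per person is
$$t=\Theta\!\left(\frac{\ln(1/\alpha)}{\sqrt\beta}+\frac{\ln^4(1/\alpha)}{\beta^2\ln^3 n}\right).$$
In particular, $O(\beta^{-2}\log(1/\alpha))$ impressions suffice with polynomially many people.

A platform might prefer to use data it has already logged. Call a learner *non-interactive* if what it shows to one individual does not depend on the clicks of others. It may still adapt to that individual's own clicks.

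**Theorem 3.** *Fix $\alpha\le10^{-3}$, $\beta\le1/12$ and $\eta\in(0,1)$. For all large $k$, there is a problem with $d=2$ and $\varepsilon=1/32$ on which every non-interactive learner with $t\le k^{1-\eta}$ impressions per individual needs $n=\Omega(k^{\eta\Lambda/30})$. Conversely, Theorem 1(a) holds for a learner that shows uniformly random outcomes, with $k^t$ in place of $2^t$.*

So logs require $k^{\Theta(\Lambda)}$ people. For fixed $\alpha,\beta,\varepsilon$ and $t$, the learner of Theorem 1 queries only $\tilde O(dk^2)$ people, in $O(\log k)$ rounds.

## 4 Comparisons

If people can be asked what they prefer, the burden on each becomes an absolute constant.

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$.*

*(a) With two comparisons per individual, every problem has an efficient learner with $n=\mathrm{poly}(d,k,1/\alpha,1/\beta,1/\varepsilon)$. It queries $\tilde O\bigl(dk^2/(\varepsilon\alpha^4\beta^4)\bigr)$ of these individuals.*

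*(b) With one comparison per individual and $\alpha>1/2$, every problem has an efficient learner with $n=\mathrm{poly}(d,k,1/(2\alpha-1),1/\beta,1/\varepsilon)$.*

*(c) With one comparison per individual and $\alpha<1/2$, some problem has no learner, for any $n$.*

The proof is in Appendix C. In (a), the first question asks whether the person envies a random peer. The second asks for a preference between two random lotteries.

People may find it easier to compare outcomes than lotteries. Such answers reveal only rankings, so the benchmark has to be ordinal. Call a classifier *ordinally EF* if, almost surely, each individual's lottery stochastically dominates the peer's with respect to the individual's own ranking.

**Corollary 1.** *Against the best ordinally EF member of $\mathcal H$, there is an efficient learner with polynomial $n$ that asks each individual to compare $O(\beta^{-2}\log(k/\alpha))$ pairs of outcomes.*

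## 5 The Algorithm

Each positive result supplies a short procedure for querying one person. The same algorithm then turns that procedure into a learner.

### 5.1 Interviews

**Definition 2.** An *interview* takes lotteries $p,q$, queries an individual with utility $u$, and returns a random vector $\xi\in\mathbb R^k$. For constants $B,V\ge1$ and all $u,p,q$, we require
$$\mathbb E\,\xi=\psi u+a\mathbf 1\ \text{ with }\psi\ge0,\qquad \|\mathbb E\,\xi\|_\infty\le B,\qquad \mathbb E\|\xi\|_\infty^2\le V,$$
where the scalars $\psi$ and $a$ may depend on $(u,p,q)$.

Write $z=u\cdot(q-p)$. The interview has *margin* $\gamma\in(0,1]$ at $(\alpha,\beta)$ if, for every distribution of $(u,p,q)$,
$$\Pr(z>\beta)>\alpha\quad\Longrightarrow\quad\mathbb E[\psi z]\ge\gamma .$$

Given a classifier $h$, interview a random individual with $p=h(x)$ and $q=h(x')$. This defines a linear functional on classifiers,
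$$c_h(f)=\mathbb E\bigl[\xi\cdot(f(x')-f(x))\bigr]=\mathbb E[\psi Z_f].$$
It satisfies
$$c_h(f)\le0\ \text{ for every EF }f,\qquad c_h(h)\ge\gamma\ \text{ unless $h$ is $(\alpha,\beta)$-EF}.\tag{1}$$

### 5.2 From Interviews to Classifiers

For a lottery $p$, let $\bar p_y=(p_y+1/k)/2$ and $\rho(p)=\sum_y\bar p_y\ln(k\bar p_y)$. Set
$$\lambda=\frac{\varepsilon}{2\ln k},\qquad \kappa=\frac{\lambda\gamma^2}{2048B^2}.$$
In round $r=1,2,\dots$, the algorithm does the following.

1. Find $h_r\in\mathcal H$ that minimizes, to within $\kappa$,
$$F_r(h)=L(h)+\lambda\,\mathbb E\,\rho(h(x))+\sum_{s<r}\bigl(\hat c_s(h)-\gamma/4\bigr)_+^2 .$$
2. Interview fresh individuals to obtain a linear functional $\hat c_r$ that is within $\gamma/16$ of $c_{h_r}$ on all of $\mathcal H$.
3. If $\hat c_r(h_r)<7\gamma/8$, output $h_r$.

**Theorem 5.** *Given a polynomial-time interview with margin $\gamma$ at $(\alpha,\beta)$, this algorithm can be implemented as an efficient learner. It runs for $O(B^2\log k/(\varepsilon\gamma^2))$ rounds and interviews $\tilde O(dB^2V/(\varepsilon\gamma^4))$ individuals, once each. It also uses the features of $\mathrm{poly}(d,k,B,V,1/\varepsilon,1/\gamma)$ others.*

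The proof is in Appendix D.

## 6 Conclusion

Envy-free classification can keep its individual-level guarantee without access to anyone's utility function. Two comparisons per person are enough, and so is a number of impressions that we have determined exactly and that does not grow with the number of outcomes. Click-through data can therefore support envy-freeness, provided that responses from the same person are linked and, when outcomes are numerous, gathered through experiments.

Our benchmark is the best exactly EF mixture. We leave open how much must be observed to compete with the best *approximately* EF mixture, as the full-information bound of [2] allows. The case $\alpha=1/2$ of Theorem 4 and the optimal polynomial factors are also open.

---

# Appendix

## A Primer on Natarajan Dimension and Chebyshev Polynomials

We use two standard facts [16, Chapters 26 and 29]. A family of Natarajan dimension at most $d$ labels $N$ points in at most $N^dk^{2d}$ ways. Also, suppose that a class of real functions takes at most $M$ value vectors on an i.i.d. sample of size $N$, with largest Euclidean norm $R$. Then, by symmetrization and Massart's lemma, the expected largest deviation between empirical and true means is at most $2\,\mathbb E[R]\sqrt{2\ln(2M)}/N$.

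**Lemma 1.** *Let $(x,\xi)$ be random with $\mathbb E\|\xi\|_\infty^2\le V$, and let $c(f)=\mathbb E[\xi\cdot f(x)]$. From $\tilde O(dV/\eta^2)$ independent copies, one can efficiently compute a functional $\hat c(f)=\sum_ic_i\cdot f(x_i)$ such that $\sup_{\mathcal H}|\hat c-c|\le\eta$ with probability $1-\delta$.*

*Proof.* By linearity, the supremum may be taken over $\mathcal G$. By the facts above, the empirical mean of $N$ copies has expected uniform error at most $2\sqrt{2V\ln(2N^dk^{2d})/N}$. This is at most $\eta/12$ for some $N=\tilde O(dV/\eta^2)$, so the error is at most $\eta/3$ with probability at least $3/4$.

As in [14], form $O(\log(1/\delta))$ independent estimates. With probability $1-\delta$, a majority have error at most $\eta/3$. Return an estimate that is within $2\eta/3$ of a majority. One exists, and its error is at most $\eta$. Each distance is computed with two oracle calls. ∎

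The Chebyshev polynomial satisfies $T_s(\cos\theta)=\cos s\theta$ and $T_s(\cosh\theta)=\cosh s\theta$. Define
$$\Psi_s(z)=\frac{T_s(1+2z)-1}{2z}.$$
The roots of $T_s(1+2z)$ are all negative and its value at $0$ is $1$. Hence $\Psi_s$ is a polynomial of degree $s-1$ with nonnegative coefficients, whose sum is $\Psi_s(1)\le T_s(3)\le6^s$. Since $|T_s|\le1$ on $[-1,1]$,
$$\Psi_s(z)\ge0\quad\text{and}\quad z\Psi_s(z)\ge-1\qquad\text{for all }z\ge-1.\tag{2}$$

For $z=\sinh^2\theta$ with $\theta>0$, we have $\Psi_s(z)=(\sinh s\theta/\sinh\theta)^2$. Moreover, $\theta\le\sqrt z$ and $\sinh s\theta/\sinh\theta=\sum_{i=0}^{s-1}e^{(s-1-2i)\theta}$. So for all $z\ge0$,
$$1+z\Psi_s(z)=\frac1{\alpha^*(s,z)}\le e^{2s\sqrt z},\qquad \Psi_s(z)\le s^2e^{2s\sqrt z}.\tag{3}$$

**Lemma 2.** *For $s\ge1$ and $w,b\in(0,1]$, there are distributions $\mu_0$ on $[-w,0]$ and $\mu_1$ on $[-w,0]\cup\{b\}$ with the same first $s$ moments, such that $\mu_1(\{b\})=\alpha^*(s,b/w)$.*

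*Proof.* Take the decreasing nodes $z_j=-w\sin^2(j\pi/(2s))$ for $j=0,\dots,s$. Lagrange interpolation gives $f(b)=\sum_j\omega_jf(z_j)$ for every polynomial $f$ of degree at most $s$, where
$$\omega_j=\prod_{i\ne j}\frac{b-z_i}{z_j-z_i}$$
has sign $(-1)^j$. Taking $f=1$ gives $\sum_j\omega_j=1$. Taking $f(z)=T_s(1+2z/w)$ gives $\sum_j(-1)^j\omega_j=T_s(1+2b/w)$. Thus $\sum_{j\text{ even}}\omega_j=1/\alpha^*(s,b/w)$.

The positive measures $\sum_{j\text{ even}}\omega_j\delta_{z_j}$ and $\delta_b+\sum_{j\text{ odd}}|\omega_j|\delta_{z_j}$ agree on all such $f$. Multiply both by $\alpha^*(s,b/w)$. ∎

## B Appendix for Section 3

### B.1 Upper Bounds

Fix $u,p,q$ and let $z=u\cdot(q-p)$. We build interviews from three ingredients.

*Coins.* With probability $1/2$, show $y\sim q$ and record $+1$ for a click and $-1$ otherwise. With probability $1/2$, show $y\sim p$ and record the opposite. One impression thus yields a $\pm1$ coin with mean $z$.

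*Polynomials.* Given $\tau$ independent coins $\sigma=(\sigma_1,\dots,\sigma_\tau)$, let $U_j(\sigma)$ be the average of all products of $j$ distinct coordinates, so that $\mathbb E\,U_j(\sigma)=z^j$. If $\Psi_s(z)=\sum_ja_jz^j$ and $\tau\ge s-1$, then $\hat\Psi_s=\sum_ja_jU_j(\sigma)$ is an unbiased estimate of $\Psi_s(z)$. It satisfies $|\hat\Psi_s|\le6^s$ and is computable in polynomial time.

*The probe.* Given a number $W$ computed from coins, show one uniformly random outcome $y$. If there is a click, let $\xi$ be $kW$ times the $y$th unit vector. Otherwise let $\xi=0$. Then $\mathbb E\,\xi=(\mathbb EW)u$ and $\|\xi\|_\infty\le k|W|$.

**Proof of Theorem 1(a).** Use $t-1$ coins, set $W=\hat\Psi_t$, and probe. By (2), this is an interview with $\psi=\Psi_t(z)$, $B=6^t$ and $V=k^236^t$.

Let $\beta'=\beta/(1-\varepsilon/2)$. By (3) and the hypothesis, $\beta\Psi_t(\beta)\ge(1-\alpha)/\alpha$. Since $\Psi_t$ is nondecreasing on $[0,\infty)$, every $z>\beta'$ has $z\Psi_t(z)\ge(1+\varepsilon/2)(1-\alpha)/\alpha$. If $\Pr(z>\beta')>\alpha$, then (2) gives
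$$\mathbb E[\psi z]\ge(1+\varepsilon/2)(1-\alpha)-(1-\alpha)=\varepsilon(1-\alpha)/2 .$$

Theorem 5 therefore yields an $(\alpha,\beta')$-EF classifier with loss at most $\mathrm{OPT}+\varepsilon/2$. Mix in the constant classifier with weight $\varepsilon/2$. This multiplies all envy by $1-\varepsilon/2$ and adds at most $\varepsilon/2$ to the loss. ∎

**Proof of Theorem 2(a).** Let $K=8/(\alpha\beta)$, and let $D$ be the least integer with $\Psi_D(\beta)\ge K$. This condition reads $\sinh^2(D\operatorname{arcsinh}\sqrt\beta)\ge8/\alpha$, so $D=O(\Lambda)$. For large enough $C$ we have $\tau=\lfloor(t-1)/2\rfloor\ge D$. Put $w=\sqrt{2\ln K/\tau}$.

Let $\hat z$ be the mean of $\tau$ coins, and compute $\hat\Psi_D$ from $\tau$ further coins. Probe with
$$W=\begin{cases}0&\text{if }\hat z<-w,\\ \hat\Psi_D&\text{if }|\hat z|\le w,\\ K&\text{if }\hat z>w.\end{cases}$$
Then $\psi=\Psi_D(z)\Pr(|\hat z|\le w)+K\Pr(\hat z>w)\ge0$.

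*Margin.* By Hoeffding's inequality, $\hat z$ deviates from $z$ by $w$ in a given direction with probability at most $1/K$. For $z>\beta$, this gives $\psi\ge K-1\ge K/2$, so $\psi z\ge4/\alpha$. For $z\le0$, together with (2), it gives $\psi z\ge-2$. For the remaining $z$ we have $\psi z\ge0$. The interview therefore has margin $1$.

*Second moment.* By Young's inequality, there is an absolute constant $C_1$ with
$$6D(v/\tau)^{1/4}\le v/2+C_1S\qquad\text{for all }v\ge0.\tag{4}$$
Writing each coin as $z+(\sigma_i-z)$ and expanding gives
$$\hat\Psi_D=\sum_j b_j\,U_j(\sigma-z\mathbf 1),\qquad b_j=\Psi_D^{(j)}(z)/j! .$$
The variables $U_j(\sigma-z\mathbf 1)$ are orthogonal. Their second moments are at most $1/\binom\tau j\le(j/\tau)^j$, where $0^0=1$.

Since $\Psi_D$ has nonnegative coefficients, $|b_j|r^j\le\Psi_D(|z|+r)$ for every $r\ge0$. Take $r=2\sqrt{j/\tau}$ and apply (3) and (4):
$$\mathbb E\,\hat\Psi_D^2\le\sum_{j\ge0}4^{-j}D^4\exp\Bigl(4D\sqrt{|z|}+4\sqrt2\,D(j/\tau)^{1/4}\Bigr)\le2D^4\exp\bigl(4D\sqrt{|z|}+C_1S\bigr).$$

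Now let $v=\tau(|z|-w)_+^2$. Hoeffding's inequality gives $\Pr(|\hat z|\le w)\le e^{-v/2}$. Applying (4) twice,
$$4D\sqrt{|z|}\le4D\sqrt w+4D(v/\tau)^{1/4}\le\ln K+v/2+2C_1S .$$
As $\hat z$ and $\hat\Psi_D$ are independent, $\mathbb EW^2\le K^2+2KD^4e^{3C_1S}$. This bounds both $B^2$ and $V/k^2$, and Theorem 5 completes the proof. ∎

### B.2 Lower Bounds

Every lower bound compares two worlds with the same feature distribution. In world 0 a successful learner must output a classifier of low loss. In world 1 no classifier of low loss is $(\alpha,\beta)$-EF. The learner's views in the two worlds must then be at total variation distance at least $1/3$.

For Theorems 1 and 2 we use the following problem. There are $k$ equally likely groups, and the features reveal the group. Group $j$ has loss $0$ for outcome $j$ and loss $1$ otherwise. The family $\mathcal G$ consists of the zero-loss classifier and one constant classifier, so $d=1$.

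In world $i$, each individual draws $z\sim\mu_i$ independently of the features. A member of group $j$ has utility $(1-z)/2$ for outcome $j$ and $(1+z)/2$ for every other outcome. We make three observations.

First, if $\mu_0$ is supported on $[-1,0]$, then $\mathrm{OPT}=0$ in world 0, so the output must have loss at most $\varepsilon$.

Second, suppose that $x$ is in group $j$ and has $z=b>\beta$, and that $x'$ is in another group. Then
$$Z_h=b\bigl(h(x)_j-h(x')_j\bigr)\ge b\bigl(1-\ell_h(x)-\ell_h(x')\bigr).$$
By Markov's inequality, every $h$ with $L(h)\le\varepsilon$ satisfies, in world 1,
$$\Pr(Z_h>\beta)\ge\mu_1(\{b\})\Bigl(1-\frac1k-\frac{2\varepsilon}{1-\beta/b}\Bigr).\tag{5}$$

Third, any $t$ adaptive impressions can be simulated from $t$ independent $\pm1$ coins with mean $z$. Let $Q_i$ be the law of these coins in world $i$. The views are then at distance at most $n\cdot\mathrm{TV}(Q_0,Q_1)$. If $m_{ij}$ denotes the $j$th moment of $\mu_i$, then
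$$Q_i(\sigma)=2^{-t}\sum_{I\subseteq[t]}m_{i,|I|}\prod_{l\in I}\sigma_l .$$
By Cauchy–Schwarz and Parseval's identity,
$$\mathrm{TV}(Q_0,Q_1)^2\le\frac14\sum_{j=1}^t\binom tj(m_{0j}-m_{1j})^2.\tag{6}$$

**Proof of Theorem 1(b).** By continuity, there is $b\in(\beta,1]$ with $\alpha^*(t,b)>\alpha$. Apply Lemma 2 with $s=t$ and $w=1$. For large $k$ and small $\varepsilon$, the right side of (5) exceeds $\alpha$. But $Q_0=Q_1$ by (6). ∎

**Proof of Theorem 2(b).** Let $b=2\beta$, $A=\ln(1/\alpha)$ and $s=\lfloor S/24\rfloor$. For $k=2$ and $\varepsilon=1/16$, the right side of (5) is $\mu_1(\{b\})/4$. It suffices to arrange $\mu_1(\{b\})>4\alpha$ and $\mathrm{TV}(Q_0,Q_1)\le5\cdot2^{-s}$, since then $n\ge2^s/15$.

If $s<A/4$, take $\mu_0=\delta_0$ and $\mu_1=(1-5\alpha)\delta_0+5\alpha\delta_b$. The distance is at most $5e^{-A}\le5\cdot2^{-s}$.

Otherwise, apply Lemma 2 with $s'=\min(s,12t)$ moments and $w=\sqrt{s'/(12t)}$. We have
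$$\bigl(s'\sqrt{b/w}\bigr)^4=48t\beta^2s'^3\le A^4/288,$$
so $s'\sqrt{b/w}\le A/4$. By (3), $\mu_1(\{b\})\ge e^{-A/2}=\sqrt\alpha>4\alpha$.

If $s'\ge t$, then $Q_0=Q_1$. If $s'<t$, then $s'=s\ge A/4$, which forces $b\le w$. Both distributions then lie in $[-w,w]$, and (6) gives
$$\mathrm{TV}(Q_0,Q_1)^2\le\sum_{j>s}(etw^2/j)^j\le\sum_{j>s}4^{-j}\le4^{-s}.\qquad∎$$

**Proof of Theorem 3.** Let $b=6\beta$ and $s=\lfloor\ln(1/(100\alpha))/(5\sqrt\beta)\rfloor$. The assumptions give $s\ge1$ and $s+1\ge\Lambda/15$. Apply Lemma 2 with $w=1$. By (3), $\mu_1(\{b\})\ge100\alpha$.

There are two equally likely groups, and $\mathcal G$ contains all functions of the group. Group 1 has loss $0$ for outcome $k$ and loss $1$ otherwise. Group 2 has the opposite losses, and utility $0$ for everything.

Choose a uniformly random set $I\subseteq[k-1]$ of size $M=\lceil k^{\eta/2}\rceil$. In world $i$, a member of group 1 draws $z\sim\mu_i$ and has the following utilities:

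- $1/2+\beta$ for outcome $k$;
- independent bits with mean $(1+z)/2$ for the outcomes in $I$;
- $1/2+3\beta$ for all remaining outcomes.

In world 0 we also condition on the average of the bits being at most $1/2+\beta$. By Hoeffding's inequality, this changes an individual's law by at most $e^{-2M\beta^2}$ in total variation.

*World 0.* Give group 1 outcome $k$, and give group 2 the uniform lottery on $I$. This is EF, so $\mathrm{OPT}=0$.

*World 1.* Let $L(h)\le1/32$. With probability at least $1/4-1/8$, the individual $x$ is in group 1, the peer $x'$ is in group 2, and $\ell_h(x)+\ell_h(x')<1/2$. Fix such features and suppose that $z=b$. Over the random bits,
$$\mathbb EZ_h=2\beta\bigl(1-\ell_h(x)-\ell_h(x')\bigr)>\beta .$$
The deviation $X=Z_h-\mathbb EZ_h$ is a weighted sum of independent centered bits whose success probability lies in $[1/2,3/4]$. Each has kurtosis at most $3$, so $\mathbb EX^4\le3(\mathbb EX^2)^2$. Unless $X\equiv0$, Hölder's inequality and Cauchy–Schwarz give
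$$\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|=2\,\mathbb EX_+\le2\sqrt{\mathbb EX^2\cdot\Pr(X>0)} .$$
In either case $\Pr(X\ge0)\ge1/12$. Hence $\Pr(Z_h>\beta)\ge100\alpha/96>\alpha$.

*The learner's view.* Drop the conditioning in world 0, and fix the features and the learner's randomness. Given $I$, the individuals' transcripts are independent. Stop each transcript just before it shows an $(s+1)$st distinct outcome of $I$. The probability of any stopped transcript is a polynomial in $z$ of degree at most $s$, so it is the same in both worlds.

It remains to bound the probability of stopping, averaged over $I$. Condition on an individual's history and on which of the outcomes shown so far lie in $I$. The rest of $I$ is then uniform among the unshown outcomes in $[k-1]$, so each new outcome lies in $I$ with probability at most $M/(k-t)$. The views are therefore at average distance at most
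$$n\Bigl(\bigl(tM/(k-t)\bigr)^{s+1}+e^{-2M\beta^2}\Bigr)=n\cdot O\bigl(k^{-\eta(s+1)/2}\bigr).$$
This must be at least $1/3$, which proves the lower bound.

*The converse.* The interview of Theorem 1(a) chooses its $t$ outcomes without looking at any clicks. Given a log of $t$ uniformly random outcomes, sample the interview's remaining randomness conditionally on those outcomes. Multiply $\xi$ by the likelihood ratio of the outcomes, which is at most $k^t$, and return $0$ if that ratio is $0$. This preserves $\mathbb E\,\xi$ and multiplies $V$ by at most $k^t$. ∎

**Remark.** All of our lower bounds, including the one in Appendix C, hold when $u$ must be a function of $x$. Append to $x$ a uniform serial number in $[N]$, which $\ell$ and $\mathcal G$ ignore. Draw one utility vector for each extended feature vector, independently and once and for all. Now fix $n$ and let $N\to\infty$. With probability $1-o(1)$ no serial number repeats in the sample, so the learner's view is as before. The unsampled utility vectors are independent of the output. By Chebyshev's inequality, the fraction of pairs with envy above $\beta$ is therefore within $o(1)$ of its expectation, with probability $1-o(1)$. Our lower bounds on that expectation exceed $\alpha$ by a fixed amount, and they allow $h$ to depend on the serial number.

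## C Appendix for Section 4

Every vector $v$ whose coordinates sum to zero is a positive multiple of a difference of lotteries. One comparison therefore reveals $\operatorname{sign}(u\cdot v)$.

Let $\nu$ be a standard Gaussian vector in the zero-sum hyperplane, so that $\mathbb E\|\nu\|_\infty^2=O(\log k)$. Let $\tilde u$ be the projection of $u$ onto that hyperplane, so that $\|\tilde u\|_2\le\sqrt k/2$. If $\tilde u=0$, both interviews below return $0$. Otherwise put $\hat u=\tilde u/\|\tilde u\|_2$. Writing $\varphi$ and $\Phi$ for the standard normal density and distribution function, and decomposing $\nu$ along $\hat u$, we get
$$\mathbb E\bigl[\operatorname{sign}(\hat u\cdot\nu+\theta)\,\nu\bigr]=2\varphi(\theta)\,\hat u\qquad\text{for all }\theta\in\mathbb R.\tag{7}$$
Both interviews will have $B=1$ and $V=O(\log k)$.

**Proof of Theorem 4(a).** Compare $p$ with $q$, then query $\nu$, and return
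$$\xi=\mathbb I\{z>0\}\operatorname{sign}(u\cdot\nu)\,\nu .$$
By (7), $\psi=\mathbb I\{z>0\}\sqrt{2/\pi}/\|\tilde u\|_2$. Thus $\psi z\ge0$ always, and $\psi z\ge\beta/\sqrt k$ when $z>\beta$. The margin is $\alpha\beta/\sqrt k$, and Theorem 5 applies. ∎

**Proof of Theorem 4(b).** Let $\Delta=2\alpha-1$ and $R=\sqrt k/(\beta\Delta)$. Draw $s$ uniformly from $[0,R]$ and return
$$\xi=\operatorname{sign}\bigl(u\cdot(\nu+s(q-p))\bigr)\,\nu .$$
Put $\zeta=z/\|\tilde u\|_2$. By (7), $\psi\ge0$ and
$$\psi z=\frac1R\int_0^R2\zeta\varphi(s\zeta)\,ds=\frac{2\Phi(R\zeta)-1}{R}.$$
This is always at least $-1/R$. When $z>\beta$, we have $R\zeta>2/\Delta$, so it is at least $(1-\Delta/2)/R$ by Markov's inequality. Hence $\Pr(z>\beta)>\alpha$ implies
$$\mathbb E[\psi z]\ge\frac{\alpha(1-\Delta/2)-(1-\alpha)}{R}\ge\frac{\Delta}{2R},$$
and Theorem 5 applies. ∎

**Proof of Theorem 4(c).** There are $J$ equally likely groups and $k=2J$ outcomes. Group $j$ has loss $0$ for outcome $j$ and loss $1$ otherwise, and $\mathcal G$ contains all functions of the group. Each group has a hidden vector $a^j$. Its members have $u=\frac12\mathbf 1\pm a^j$, with a uniformly random sign. The hidden vectors are drawn once, with independent uniform coordinates, as follows.

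In world 0, all groups share one vector $a$, with $a_i\in(0,\varepsilon/4)$ and $a_{J+i}\in(-1/2,-1/4)$ for $i\le J$. Give group $i$ outcome $J+i$ with probability $a_i/(a_i-a_{J+i})\le\varepsilon$, and outcome $i$ otherwise. Everyone values each of these lotteries at exactly $1/2$. Hence $\mathrm{OPT}\le\varepsilon$, and a successful output has loss at most $2\varepsilon$.

In world 1, $a^j_j\in(-1/2,-1/2+\varepsilon)$, and the other coordinates of $a^j$ lie in $(1/2-\varepsilon,1/2)$. An individual with the plus sign, facing a peer from another group, has $Z_h\ge1-\ell_h(x)-\ell_h(x')-2\varepsilon$. So $L(h)\le2\varepsilon$ implies
$$\Pr(Z_h>\beta)\ge\frac12\Bigl(1-\frac1J-\frac{4\varepsilon}{1-\beta-2\varepsilon}\Bigr).$$
This exceeds $\alpha$ for large $J$ and small $\varepsilon$.

Now fix the features and the learner's randomness, and discard queries with $p=q$. Over all sequences of $\pm1$ answers, the learner uses finitely many vectors $q-p$. Each $a^j$ has a density, so almost surely it is orthogonal to none of them. Each individual's sign is used at most once, so the answers are independent fair coins in both worlds. ∎

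**Proof of Corollary 1.** Give each individual a uniformly random reference outcome $y_0$, and replace $u$ by the vector with entries $\mathbb I\{u_y\ge u_{y_0}\}$. An impression of $y$ is simulated by comparing $y$ with $y_0$. A classifier is EF for this new population exactly when it is ordinally EF for the original one.

Apply Theorem 2(a) with parameters $\alpha/(16k)$ and $\beta/2$, and with $t=\Theta(\beta^{-2}\log(k/\alpha))$. Then $S=O(\log(k/\alpha))$, so $n$ is polynomial. By a union bound over $y_0$, all but an $\alpha$ fraction of pairs have envy at most $\beta$ for every reference outcome. For those pairs, the identity $u_y=\int_0^1\mathbb I\{u_y\ge\theta\}\,d\theta$ gives $Z_h\le\beta$. ∎

## D Appendix for Section 5

**Proof of Theorem 5.** Stop the algorithm after at most $r_{\max}=\lceil2/\kappa\rceil$ rounds. To implement step 2, apply Lemma 1 with accuracy $\gamma/32$ to each of the two terms of $c_{h_r}$. This takes $\tilde O(dV/\gamma^2)$ interviews per round. Lemma 1 is invoked polynomially many times in all. We divide $\delta$ among the invocations and assume that they all succeed.

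We have $0\le\rho\le\ln k$ and $v^\top\nabla^2\rho(p)\,v=\frac14\sum_yv_y^2/\bar p_y$. By Cauchy–Schwarz and the bound $\bar p_y\ge1/(2k)$,
$$\tfrac14\|v\|_1^2\le v^\top\nabla^2\rho(p)\,v\le\tfrac k2\|v\|_2^2.\tag{8}$$
Write $\|f\|^2=\mathbb E\|f(x)\|_1^2$. Since $\|\mathbb E\,\xi\|_\infty\le B$ for every individual and pair of lotteries,
$$|c_h(f)-c_h(f')|\le2B\|f-f'\|.\tag{9}$$

*Correctness.* Let $m_r=\inf_{\mathcal H}F_r$. By (1), every EF member of $\mathcal H$ has $\hat c_s\le\gamma/16$ for all $s$, and so pays no penalty. Hence
$$0\le m_r\le\mathrm{OPT}+\varepsilon/2\le3/2 .$$
In every round, then, $L(h_r)\le m_r+\kappa\le\mathrm{OPT}+\varepsilon$. If the algorithm outputs $h_r$, then $c_{h_r}(h_r)<\gamma$, so $h_r$ is $(\alpha,\beta)$-EF by (1).

*Number of rounds.* Suppose that round $r$ produces no output. We claim that $F_{r+1}(f)\ge m_r+\kappa$ for every $f\in\mathcal H$.

If $\hat c_r(f)\ge\gamma/2$, then the new penalty is at least $\gamma^2/16\ge\kappa$, and the claim follows.

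Otherwise,
$$c_{h_r}(h_r)-c_{h_r}(f)\ge\frac{7\gamma}8-\frac\gamma2-\frac\gamma8=\frac\gamma4,$$
and (9) gives $\|f-h_r\|\ge\gamma/(8B)$. Using (8) at the midpoint of $f$ and $h_r$,
$$m_r\le\frac{F_r(f)+F_r(h_r)}2-\frac\lambda{32}\|f-h_r\|^2 .$$
Since $F_r(h_r)\le m_r+\kappa$, we obtain
$$F_{r+1}(f)\ge F_r(f)\ge m_r-\kappa+\frac{\lambda\gamma^2}{1024B^2}=m_r+\kappa .$$

Thus $m_{r+1}\ge m_r+\kappa$. The algorithm must therefore produce an output within $r_{\max}=O(B^2\log k/(\varepsilon\gamma^2))$ rounds. This also gives the stated number of interviews.

*Implementing step 1.* We use Frank–Wolfe steps, starting from the constant classifier, where $F_r\le3/2$. By (9), each $\hat c_s$ varies by at most $5B$ on $\mathcal H$. Together with (8), this shows that along any segment in $\mathcal H$, parametrized by $[0,1]$, the derivative of $F_r$ is Lipschitz with constant $\Gamma=k+50B^2r_{\max}$.

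The derivative of $F_r$ at $h$ is the linear functional
$$f\mapsto\mathbb E\Bigl[\bigl(\ell(x)+\lambda\nabla\rho(h(x))\bigr)\cdot f(x)\Bigr]+2\sum_{s<r}\bigl(\hat c_s(h)-\gamma/4\bigr)_+\hat c_s(f).$$
The second term is known. In the first, the vector $\ell(x)+\lambda\nabla\rho(h(x))$ is computable from features and has entries bounded by $2$. So Lemma 1 estimates that term to within $\kappa/4$ without any queries. One oracle call then finds $g\in\mathcal G$ that minimizes the derivative over $\mathcal H$ to within $\kappa/2$.

Replace $h$ by $(1-\theta)h+\theta g$, where $\theta=\kappa/(2\Gamma)$. By convexity and smoothness, the gap $E=F_r(h)-m_r$ becomes at most
$$(1-\theta)E+\theta\kappa/2+\theta^2\Gamma/2=(1-\theta)E+\tfrac34\theta\kappa .$$
After $\lceil\theta^{-1}\ln(6/\kappa)\rceil$ steps, the gap is at most $\kappa$. The numbers of steps, feature vectors and oracle calls are all polynomial, as claimed. ∎
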